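# Dataset Hardness Under Differential Privacy Is Robust Description Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the least error achievable under $\epsilon$-differential privacy on each individual database, for every workload of linear queries and every error norm, up to a constant factor in $\epsilon$ and a logarithmic additive term. It is the cost of the cheapest approximate answer, where an answer is charged for its error and for the length of its description to a reader who holds only a corrupted copy of the database.

We then show that such descriptions can be shortened. Given $e^k$ candidate outputs and any loss that is Lipschitz in the answers to $m$ counting queries over a domain of size $n$, we select a candidate within $O(\log k\sqrt{k\log n\log m}/\epsilon)$ of the best. The exponential mechanism guarantees $O(k/\epsilon)$. For an arbitrary workload, selecting among $e^k$ candidates is equivalent, up to $k^{o(1)}$ factors, to answering the workload on $k/\epsilon$ records. These results concern achievable error, and the general mechanisms are not efficient.

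## 1. Introduction

A differentially private mechanism [1] for a batch of linear queries, or *workload*, can be far more accurate on some databases than on others. Li, Hay, Miklau and Wang [2] demonstrated this for range queries. Their DAWA algorithm privately looks for a partition $B$ of the domain with small cost

$$pcost(x,B)=\sum_{b\in B}dev(x,b)+|B|/\epsilon,$$

where $dev(x,b)$ is the $L_1$ distance of the counts in bucket $b$ from their mean. Databases with cheap partitions turned out to be easy. The authors left three problems open: to characterize exactly which databases permit low error, to choose the partition with the workload in mind, and to go beyond range queries.

Consider a database whose counts are all multiples of a public number $q\approx(\log n)/\epsilon$ and are otherwise random. It has no uniform regions, its support is full, and it is almost incompressible. Yet adding noise and rounding recovers it. An exact measure of hardness must account for this example along with uniformity, sparsity, and every other structure that an algorithm might exploit.

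**Contributions.** First, we give such a measure. Let $W$ be the workload, and let $K(z\mid y)$ be the Kolmogorov complexity of an answer vector $z$ given a database $y$. Define

$$H_\epsilon(x)=\inf_z\ \sup_y\ \Big\{\|Wx-z\|+\frac{K(z\mid y)}{\epsilon}-\|x-y\|_1\Big\}.\tag{1}$$

No $\epsilon$-private algorithm improves on $H_\epsilon(x)$ at any database by more than $1/\epsilon$ times the sum of its program length and a logarithmic term. A single $4\epsilon$-private mechanism attains $H_\epsilon(x)+O(1/\epsilon)$ at every database (Theorem 2). The comparison is made at $x$ itself, without taking a worst case over nearby databases. A version for arbitrary codes characterizes all achievable error profiles (Theorem 1).

Second, we prove a square-root law for private selection. If the loss is Lipschitz in the answers to counting queries, then choosing among $e^k$ candidates costs $\tilde O(\sqrt k/\epsilon)$ under pure privacy (Theorem 3). The candidates need no structure and the loss need not be convex. For every workload and norm, $k$ nats of description are about as hard as $k/\epsilon$ records (Theorem 4).

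Third, we obtain a workload-aware counterpart of $pcost$ for all counting workloads and all families of buckets. One mechanism achieves

$$\min_B\ \Big\{\|W(x-x_B)\|+\tilde O\big(\sqrt{|B|}/\epsilon\big)\Big\},$$

where $x_B$ is $x$ averaged within each bucket (Corollary 1). Nonuniformity is charged only to the extent that it changes the workload's answers.

### Algorithm Overview

Our general mechanisms share a three-step design.

**Step 1: Stable prior.** We assign each candidate output a weight. The weights may depend on the database, provided that one record changes them by only a small factor. Every code gives such weights.

**Step 2: Sharpening.** Accurate outputs may start with total weight as small as $e^{-k}$. We tilt the prior toward the outputs that suit a nearby database, and take an upper envelope over all such databases. Nearby databases have few essentially different workload answers, so the envelope has small mass. Repeating this raises the weight of accurate outputs to a constant.

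**Step 3: Selection.** We run the exponential mechanism with the resulting prior. Only this step releases anything.

Sec. 2 fixes notation. Sec. 3 characterizes hardness, and Sec. 4 develops sharpening. Sec. 5 applies it to histograms. Related work and open problems follow in Secs. 6 and 7.

## 2. Background

### 2.1 Databases and Queries

A database is a vector of counts $x\in\mathcal X=\mathbb Z_{\ge0}^n$, and $d(x,y)=\|x-y\|_1$. A workload is a rational $m\times n$ matrix $W$. Error is measured in a norm on $\mathbb R^m$, scaled so that every column of $W$ has norm at most 1. An *answer* is a vector $z\in\mathbb Q^m$, and its error is $err(x,z)=\|Wx-z\|$. One record changes this error by at most 1.

A *counting workload* has entries in $[-1,1]$, and its norm is the maximum, root mean square, or mean absolute value of the coordinates. We put

$$A=\ln(2n+1)\ln(2m)$$

for the maximum norm, and $A=\ln(2n+1)$ for the other two.

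### 2.2 Private Mechanisms

Mechanisms have countable range, which rounding ensures at arbitrarily small cost. Write $p_x$ for the output distribution of a mechanism $M$ on $x$.

**Definition 1 (Differential privacy [1]).** $M$ is *$\epsilon$-private* if $p_x(z)\le e^{\epsilon d(x,y)}p_y(z)$ for all $x,y,z$.

We assume $0<\epsilon\le1$. We let $err_M(x)$ be the least $\alpha$ with $\Pr[err(x,M(x))\le\alpha]\ge2/3$.

**Lemma 1 (Packing [3]).** *Let $M$ be $\epsilon$-private and let $x_1,\dots,x_r$ have at most $t$ records each. If $M(x_i)\in S_i$ with probability at least $2/3$ for disjoint sets $S_i$, then $r\le\frac32e^{\epsilon t}$.*

*Proof.* On the empty database, each $S_i$ has probability at least $\frac23e^{-\epsilon t}$. ∎

**Definition 2 (Stable prior).** An *$s$-stable prior* on a countable set $\mathcal Z$ is a family of weights $\nu_x(z)\ge0$, not all zero, with $\sum_z\nu_x(z)\le1$ and $\nu_x(z)\le e^{s\,d(x,y)}\nu_y(z)$ for all $x,y,z$.

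The next lemma is the usual analysis of the exponential mechanism [4].

**Lemma 2 (Selection).** *Let $\nu$ be $s$-stable and let $\theta>0$. Let $\ell(x,z)$ be bounded below in $z$ and have sensitivity 1 in $x$. Sampling $z$ with probability proportional to $\nu_x(z)e^{-\theta\ell(x,z)}$ is $2(s+\theta)$-private. If $\nu_x\{z:\ell(x,z)\le\alpha\}\ge e^{-c}$, then with probability at least $1-\beta$ the sample has loss at most $\alpha+(c+\ln(1/\beta))/\theta$.*

*Proof.* One record changes each weight, and hence their sum, by a factor of at most $e^{s+\theta}$. The sum is at least $e^{-c-\theta\alpha}$. Outputs with loss above the stated bound have total weight at most $\beta e^{-c-\theta\alpha}$. ∎

## 3. The Hardness of a Database

This section defines a cost function for each way of describing answers. It then shows that these cost functions match the error profiles of private mechanisms.

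### 3.1 Cost of a description

A *code* assigns lengths $L(z\mid y)\in[0,\infty]$ to answers so that $\sum_ze^{-L(z\mid y)}\le1$ for every database $y$. Think of $y$ as the reader's copy of the database. We forgive $\epsilon$ nats for each record on which that copy is wrong.

**Definition 3 (Cost of a database).** The *robust length* of $z$ at $x$, and the *cost* of $x$ under $L$, are

$$L_\epsilon(z\mid x)=\sup_y\{L(z\mid y)-\epsilon\,d(x,y)\},\qquad cost_L(x)=\inf_z\Big\{err(x,z)+\frac{L_\epsilon(z\mid x)}{\epsilon}\Big\}.$$

The same answer $z$ must serve every reader $y$.

**Example 1.** Describe a one-dimensional histogram from left to right. For each bucket $b$, give its right endpoint in $\ln n$ nats. Then give the difference $u_b$ between its count and its count in $y$, using the distribution $\tanh(\epsilon/2)e^{-\epsilon|u|}$.

For the true counts of $x$ we have $\sum_b|u_b|\le d(x,y)$. So the answer $Wx_B$ has robust length at most $|B|\ln(3n/\epsilon)$, and

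$$cost_L(x)\le\min_B\Big\{\sum_{b\in B}dev(x,b)+|B|\ln(3n/\epsilon)/\epsilon\Big\}.$$

Up to the logarithm, this is the partition cost of [2].

**Example 2.** Let $q=\lceil\ln(4n)/\epsilon\rceil$. For every $y$,

$$\sum_{x\in q\mathbb Z^n}e^{-\epsilon d(x,y)}\le\Big(\frac{1+e^{-\epsilon q}}{1-e^{-\epsilon q}}\Big)^n\le e.$$

We may therefore describe each $x\in q\mathbb Z^n$ with length $\epsilon d(x,y)+1$. Every such database has cost at most $1/\epsilon$.

### 3.2 From mechanisms to codes

Put $\chi=\ln(2n\ln(3/\epsilon))$. All implied constants below are absolute.

**Theorem 1.** *Fix any workload and norm.*

*(a) For every code $L$ there is a $4\epsilon$-private mechanism whose error on every $x$ is at most $cost_L(x)+\ln(1/\beta)/\epsilon$ with probability at least $1-\beta$.*

*(b) For every $\epsilon$-private mechanism $M$ there is a code $L$ with $cost_L(x)\le err_M(x)+O(\chi/\epsilon)$ for every $x$.*

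The obvious code for (b) is $-\ln p_y(z)$. It fails because it pays to describe all of the mechanism's noise. We instead replace $M$ by a deterministic map that takes few values on each ball, with a bound independent of the number of records.

**Lemma 3.** *Let $M$ be $\epsilon$-private. There is a map $Q$ from databases to answers, and a number $\Gamma=e^{O(\chi)}$, such that $err(x,Q(x))\le err_M(x)$ for all $x$ and*

$$\sum_ze^{-\epsilon\,d(y,\,Q^{-1}(z))}\le\Gamma\quad\text{for all }y.$$

*Proof.* Set

$$D=\lceil10(n/\epsilon)\ln(3n/\epsilon)\rceil,\qquad \Lambda=2D(n+1),\qquad T=4(n+1)\ln\Lambda.$$

This choice of $D$ gives $(2r+1)^n\le e^{\epsilon r/2}$ for all $r\ge D$.

*One box.* Let $C\subseteq\mathcal X$ be a box with at most $\Lambda$ points on each side. For $x\in C$, let $G_x$ be the set of answers whose error on $x$ is at most the least median of $err(x,M(x))$. Then $p_x(G_x)\ge1/2$, and every answer in $G_x$ has error at most $err_M(x)$.

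Draw independent uniform variables $U_z\in[0,1]$, one per answer, and consider two kinds of bad event.

1. For a given $x\in C$, no $z\in G_x$ has $U_z\le Tp_x(z)$. This has probability at most $e^{-T/2}$.
2. For given $y\in C$ and $r\in\{0,\dots,D\}$, at least $2Te^{\epsilon r}$ answers have $U_z\le Te^{\epsilon r}p_y(z)$. The expected number is at most $Te^{\epsilon r}$, so the Chernoff bound gives probability at most $e^{-T/3}$.

The total probability is at most $\Lambda^n(D+2)e^{-T/3}<1$. Fix an outcome with no bad event, and let $Q_C(x)$ be an answer in $G_x$ with $U_z\le Tp_x(z)$.

If $d(x,y)\le r$, privacy gives $p_x\le e^{\epsilon r}p_y$. Hence for $y\in C$ and $r\le D$,

$$\big|\{Q_C(x):x\in C,\ d(x,y)\le r\}\big|<2Te^{\epsilon r}.\tag{2}$$

The bound also holds for $y\notin C$, because projecting $y$ onto $C$ coordinatewise does not increase its distance to any point of $C$.

*Joining the boxes.* For $a=0,\dots,n$, let grid $a$ be the partition of $\mathbb Z^n$ into cubes of side $\Lambda$ whose lowest corners are congruent to $2Da$ modulo $\Lambda$ in every coordinate. Call $x$ *safe* for grid $a$ if none of its coordinates lies in $[2Da,2D(a+1))$ modulo $\Lambda$. Each coordinate rules out exactly one grid, so every $x$ is safe for some grid.

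Take the first such grid, let $C$ be the intersection of $\mathcal X$ with the cube containing $x$, and put $Q(x)=Q_C(x)$.

Two points that are safe for the same grid and lie in different cubes are more than $2D$ apart. So a ball of radius $r\le D$ uses at most $n+1$ boxes. Let $N(r)$ be the number of values of $Q$ within distance $r$ of $y$. By (2), $N(r)\le2(n+1)Te^{\epsilon r}$ for $r\le D$. For $r\ge D$, counting the points of the ball gives $N(r)\le e^{\epsilon r/2}$. Therefore

$$\sum_ze^{-\epsilon d(y,Q^{-1}(z))}=(1-e^{-\epsilon})\sum_{r\ge0}N(r)e^{-\epsilon r}\le2\epsilon D(n+1)T+2=:\Gamma.$$

Finally, $\Gamma=O(n^3\ln^2(3n/\epsilon))=e^{O(\chi)}$. ∎

*Proof of Theorem 1.* (a) Put $\nu_x(z)=e^{-L_\epsilon(z\mid x)}$. Taking $y=x$ in Definition 3 shows that these weights sum to at most 1. The triangle inequality shows that they are $\epsilon$-stable. If they all vanish, the cost is infinite and there is nothing to prove. Otherwise apply Lemma 2 with $\theta=\epsilon$ and $\ell=err$. Its hypothesis holds with $\alpha=err(x,z)$ and $c=L_\epsilon(z\mid x)$ for every $z$, and we take the infimum.

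(b) By Lemma 3, $L(z\mid y)=\epsilon\,d(y,Q^{-1}(z))+\ln\Gamma$ is a code. Since $d(y,Q^{-1}(Q(x)))\le d(x,y)$, the answer $Q(x)$ has robust length at most $\ln\Gamma$ at $x$. ∎

### 3.3 A universal measure

One code is as short as every computable code, up to an additive constant for each. Let $\epsilon$ be rational and the norm computable. Let $K$ denote prefix Kolmogorov complexity in nats [5], with $W$, $\epsilon$ and the norm given for free. Then $K(z\mid y)$ is a code, and its cost is the function $H_\epsilon$ in (1).

An *algorithm* is a mechanism implemented by a probabilistic Turing machine that halts with probability 1. We write $K(M)$ for its program length. This is a constant for any fixed method that takes $W$ and $\epsilon$ as inputs.

**Theorem 2.** *Fix any workload and computable norm.*

*(a) One $4\epsilon$-private mechanism $M^*$ has $err_{M^*}(x)\le H_\epsilon(x)+(\ln3)/\epsilon$ for every $x$.*

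*(b) Every $\epsilon$-private algorithm $M$ has, for every $x$,*

$$err_M(x)\ \ge\ H_\epsilon(x)-\frac{K(M)+O(\chi)}{\epsilon}.$$

Part (a) is Theorem 1(a). Part (b) needs an effective form of Lemma 3, given in Appendix A.1. Some allowance for program length is unavoidable, because an algorithm can contain $Wx$ as a constant.

*Remark.* The mechanism $M^*$ is defined through an uncomputable quantity, and no short program can replace it. Suppose an algorithm $M$ has $err_M(x)>\alpha$ for some $x$ and some integer $\alpha\ge0$. Exhaustive search finds such an $x$, so for that database $H_\epsilon(x)\le(K(M)+O(\log(\alpha+2)))/\epsilon$. Thus every short program comes close to its worst-case error on some easy database. For any chosen code, Theorem 1(a) applies without reference to $K$.

## 4. Workload-Aware Selection

A description of length $k$ that ignores the reader's copy costs $k/\epsilon$ in Theorem 1. This section uses the workload to do much better.

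### 4.1 The selection problem

**Problem 1.** We are given an integer $k\ge2$, a nonempty public set $\mathcal Z$ with $|\mathcal Z|\le e^k$, and a loss satisfying

$$|\ell(x,z)-\ell(y,z)|\le\|W(x-y)\|\quad\text{for all }x,y,z.$$

Privately output $z\in\mathcal Z$ with small *regret* $reg(x,z)=\ell(x,z)-\min_{z'}\ell(x,z')$.

The candidates can be answers, with $\ell=err$. They can also be partitions, graphs or decisions that reveal little about $Wx$. The number of records is unrestricted.

**Theorem 3.** *For every counting workload, Problem 1 has an $\epsilon$-private solution whose regret on every database is, with probability at least $1-\beta$,*

$$O\Big(\frac{\sqrt{Ak}\,\log k+\log(1/\beta)}{\epsilon}\Big).$$

Regret $\Omega(\sqrt k/\epsilon)$ is necessary for some counting workloads (Appendix A.2). The next theorem identifies the right rate for each workload separately.

**Theorem 4.** *Fix any workload and norm, let $\alpha>0$, and put $J=\lceil\sqrt{\log_2k}\,\rceil$.*

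*(a) Suppose an $\epsilon$-private mechanism $M$ has $err_M(x)\le\alpha$ on all databases of at most $k/\epsilon$ records. Then every instance of Problem 1 has a $(10\cdot2^J\epsilon)$-private solution with regret at most $32J2^J\alpha+(13+\ln(1/\beta))/\epsilon$, with probability at least $1-\beta$.*

*(b) Suppose that for every set of at most $e^{k+1}$ answers, with loss $err$, some $\epsilon$-private selection has regret at most $\alpha$ with probability at least $2/3$ on every database. Then an $\epsilon$-private mechanism has error at most $2\alpha$ on all databases of at most $k/\epsilon$ records.*

### 4.2 Sharpening a prior

Call a prior *$(c,R)$-good* if $\nu_x\{z:reg(x,z)\le R\}\ge e^{-c}$ for every $x$. The uniform prior is $0$-stable and $(k,0)$-good. Our goal is to reduce $c$ to a constant while keeping $R$ and the stability parameter small.

The workload enters through one condition. For $\sigma>0$, call $\alpha_1,\dots,\alpha_k$ *covering diameters* if, for each $i$, the set

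$$V_i=\{Wv:\ v\in\mathbb Z^n,\ \|v\|_1\le i/\sigma\}$$

is a union of at most $e^{3i}$ sets of diameter at most $\alpha_i$.

> **Algorithm 1.** SHARPEN$(\nu,R,\sigma,\lambda,\Phi)$
>
> 1. For each database $y$, set $h_y(z)=\exp(-\lambda\max\{reg(y,z)-R,\,0\})$.
> 2. Tilt the prior at $x$ toward $y$: $\quad\mu_{x,y}(z)=\nu_x(z)h_y(z)\big/\sum_{z'}\nu_x(z')h_y(z')$.
> 3. Return $\quad\nu'_x(z)=e^{-\Phi-5}\,\sup_{y\in\mathcal X}\ e^{-5\sigma d(x,y)}\mu_{x,y}(z)$.

The tilt depends on $y$ and the prior depends on $x$. As a result, the tilt can be very strong without harming stability.

**Lemma 4.** *Let $\nu$ be $s$-stable and $(c,R)$-good. Let $\lambda>0$, and let $\Phi\ge0$ satisfy $4\lambda\alpha_i-i\le\Phi$ for $i=1,\dots,k$. Then $\nu'$ is a $(2s+5\sigma)$-stable prior, and it is $(\Phi+6,\ R+c/\lambda)$-good.*

*Proof. Stability.* Fix $y$ and change $x$ by one record. The numerator and denominator of $\mu_{x,y}(z)$ each change by a factor of at most $e^s$. The distance penalty changes by a factor of at most $e^{5\sigma}$. Taking a supremum over $y$ preserves these bounds.

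*Total mass.* The regret satisfies $|reg(y,z)-reg(y',z)|\le2\|W(y-y')\|$. So $h_y$ and $h_{y'}$ differ by a factor of at most $e^{2\lambda\|W(y-y')\|}$, and after normalization

$$\mu_{x,y}(z)\le e^{4\lambda\|W(y-y')\|}\,\mu_{x,y'}(z).\tag{3}$$

Fix $x$ and $i\le k$. Consider the databases $y$ with $(i-1)/\sigma\le d(x,y)\le i/\sigma$, and group them according to the covering set that contains $W(y-x)\in V_i$. There are at most $e^{3i}$ groups.

By (3), all the distributions in a group are bounded by $e^{4\lambda\alpha_i}$ times any one of them. Their pointwise supremum therefore has mass at most $e^{4\lambda\alpha_i}$. Databases at distance more than $k/\sigma$ contribute at most $e^{-5k}$ to each candidate. Altogether,

$$\sum_z\sup_ye^{-5\sigma d(x,y)}\mu_{x,y}(z)\ \le\ \sum_{i=1}^ke^{3i+4\lambda\alpha_i-5(i-1)}+e^{-4k}\ \le\ \frac{e^{\Phi+5}}{e-1}+1\ \le\ e^{\Phi+5}.$$

Hence $\sum_z\nu'_x(z)\le1$.

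*Accuracy.* Under the weights $\nu_xh_x$, candidates of regret at most $R$ have mass at least $e^{-c}$. Candidates of regret above $R+c/\lambda$ have mass at most $e^{-c}$. So $\mu_{x,x}$ gives probability at least $1/2$ to regret at most $R+c/\lambda$. Taking $y=x$ in the supremum gives $\nu'_x\ge e^{-\Phi-5}\mu_{x,x}$, and $\frac12e^{-\Phi-5}\ge e^{-\Phi-6}$. ∎

After $J$ rounds starting from the uniform prior, the stability parameter is $5\sigma(2^J-1)$. We therefore need the iteration to converge quickly.

### 4.3 Counting workloads

The covering estimate is Maurey's sampling argument [6].

**Lemma 5.** *A counting workload has covering diameters $\alpha_i=3\sqrt{Ai}/\sigma$.*

*Proof.* Put $t=i/\sigma$ and $r=\lfloor3i/\ln(2n+1)\rfloor$. If $r=0$, then $A>i$, and $V_i$ itself has diameter at most $2t\le\alpha_i$.

Otherwise $r\ge3i/(2\ln(2n+1))$. Each point of $V_i$ equals $t\,\mathbb E\xi$, where the random vector $\xi$ is zero or a signed column of $W$. The mean of $r$ independent copies of $\xi$ has expected distance at most $\sqrt{2\ln(2m)/r}$ from $\mathbb E\xi$ in the maximum norm, by Hoeffding's lemma. In the other two norms the expected distance is at most $1/\sqrt r$, by a variance bound.

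Some outcome is at least this close, and there are at most $(2n+1)^r\le e^{3i}$ possible means. The resulting cover has diameter at most $2t\sqrt{4A/(3i)}\le\alpha_i$. ∎

**Proposition 1.** *For a counting workload, every instance of Problem 1 has an $(\epsilon/4)$-stable prior that is $(7,R)$-good with $R=O(\sqrt{Ak}\log k/\epsilon)$.*

*Proof.* Set

$$\sigma=\frac{\epsilon}{40\log_2(2k)},\qquad \kappa_j=k\,2^{-(2^j+2j-1)},\qquad \lambda_j=\frac\sigma6\sqrt{\kappa_{j+1}/A}.$$

Then $\kappa_0=k$ and $\kappa_j/\sqrt{\kappa_{j+1}}=2^{3/2-j}\sqrt k$. Let $J\ge1$ be the first index with $\kappa_J\le1$. From $\kappa_{J-1}>1$ we get $2^J<2\log_2(2k)$.

Start from the uniform prior, which is $(\kappa_0+6,0)$-good. In round $j=0,\dots,J-1$, apply Algorithm 1 with $\lambda=\lambda_j$ and $\Phi=\kappa_{j+1}$. This is permitted because, by Lemma 5,

$$4\lambda_j\alpha_i-i=2\sqrt{\kappa_{j+1}\,i}-i\le\kappa_{j+1}.$$

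By Lemma 4, the round changes $c$ from $\kappa_j+6$ to $\kappa_{j+1}+6$. Since $\kappa_j>1$, it increases $R$ by

$$\frac{\kappa_j+6}{\lambda_j}\le\frac{7\kappa_j}{\lambda_j}=42\cdot2^{3/2-j}\,\frac{\sqrt{Ak}}{\sigma}.$$

At the end, $c\le7$ and $R\le240\sqrt{Ak}/\sigma$. The stability parameter is less than $5\sigma2^J\le\epsilon/4$. ∎

*Proof of Theorem 3.* The loss has sensitivity 1. Apply Lemma 2 to the prior of Proposition 1 with $\theta=\epsilon/4$. ∎

**Example 3.** Let the $m$ queries give the weights of $m$ items. Let $\mathcal Z$ be any public family of $r$-item sets, such as spanning trees or tours. The mean weight of a set is a valid loss for the maximum norm, and $k=O(r\log m)$.

Theorem 3 returns a set whose total weight exceeds the minimum by $r^{3/2}\operatorname{polylog}(m,n)/\epsilon$. The exponential mechanism guarantees $O(r^2\log m/\epsilon)$. The improvement requires $\log n$ to be small compared with $r$.

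### 4.4 Arbitrary workloads

*Proof of Theorem 4.* (a) Take $\sigma=\epsilon$ and $i\le k$. Among the true answers of databases with at most $i/\epsilon$ records, choose a maximal set with pairwise distances above $2\alpha$. By Lemma 1 it has at most $\frac32e^i$ members. By maximality it approximates all of those answers within $2\alpha$.

Splitting $v$ into its positive and negative parts now covers $V_i$ by at most $\frac94e^{2i}\le e^{3i}$ balls of radius $4\alpha$. Thus $\alpha_i=8\alpha$ are covering diameters.

Run $J$ rounds from the uniform prior. When the current prior is $(c,R)$-good, use $\lambda=c/(32\cdot2^J\alpha)$ and $\Phi=c\,2^{-J}$. Each round adds $32\cdot2^J\alpha$ to $R$ and replaces $c$ by $6+c\,2^{-J}$. The final value of $c$ is at most $12+k2^{-J^2}\le13$. Lemma 2 with $\theta=\epsilon$ gives the stated regret, and the privacy parameter is $2(5\epsilon(2^J-1)+\epsilon)\le10\cdot2^J\epsilon$.

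(b) Among the true answers of databases with at most $k/\epsilon$ records, let $\mathcal Z$ be a maximal set with pairwise distances above $\alpha$.

Suppose $|\mathcal Z|>\frac32e^k$, and take a subset of size $\lfloor\frac32e^k\rfloor+1\le e^{k+1}$. When the true answer belongs to this subset, it is the only member with regret at most $\alpha$. The assumed selection returns it with probability at least $2/3$, which contradicts Lemma 1.

Hence $|\mathcal Z|\le e^{k+1}$. Every database of at most $k/\epsilon$ records has an answer in $\mathcal Z$ with error at most $\alpha$, so selecting from $\mathcal Z$ gives error at most $2\alpha$. ∎

## 5. Data- and Workload-Aware Histograms

### 5.1 Adapting to description length

Stable priors can be mixed without any loss of stability. The description length therefore need not be known in advance.

**Theorem 5.** *Fix a counting workload and public lengths $L(z)$ with $\sum_ze^{-L(z)}\le1$. There is an $\epsilon$-private mechanism whose error on every $x$ is, with probability at least $1-\beta$, at most*

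$$\inf_z\Big\{\|Wx-z\|+\frac{C\sqrt{A(L(z)+1)}\,\ln(L(z)+2)}{\epsilon}\Big\}+\frac{4\ln(1/\beta)}{\epsilon},$$

*where $C$ is an absolute constant.*

*Proof.* For $i\ge1$, the set $\mathcal Z_i=\{z:L(z)\le2^i\}$ has at most $e^{2^i}$ members. When it is nonempty, let $\nu^{(i)}$ be its prior from Proposition 1, with loss $err$ and regret bound $R_i=O(i\sqrt{A2^i}/\epsilon)$. The mixture $\sum_i2^{-i}\nu^{(i)}$ is $(\epsilon/4)$-stable.

Given $z$ of finite length, take the least $i$ with $z\in\mathcal Z_i$, so that $2^i\le2(L(z)+1)$. The mixture gives mass at least $2^{-i}e^{-7}$ to answers of error at most $err(x,z)+R_i$. Apply Lemma 2 with $\theta=\epsilon/4$. ∎

**Corollary 1.** *Fix a counting workload and any public family $\mathcal B$ of buckets. There is an $\epsilon$-private mechanism $M$ such that, for every $x$ and every partition $B\subseteq\mathcal B$ of the domain,*

$$err_M(x)\le\|W(x-x_B)\|+O\big(\sqrt{Ak_B}\,\log k_B\,/\epsilon\big),\qquad k_B=2|B|\ln\big(2|\mathcal B|(\|x\|_1+2)\big).$$

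*Proof.* Describe a histogram one bucket at a time. Spend $\ln|\mathcal B|$ nats on the bucket, $\ln((s+1)(s+2))$ on its count $s$, and $\ln2$ on whether another bucket follows. Under this code $L(Wx_B)\le k_B$. ∎

An analyst who was told the best partition, and added Laplace noise to its bucket counts, would have noise of order $\sqrt{|B|}/\epsilon$ on a query spanning all buckets. Corollary 1 matches that guarantee up to logarithms while choosing the partition privately. The buckets can be intervals, boxes in any dimension, or arbitrary sets.

### 5.2 One-dimensional range queries

For range queries the errors are already polylogarithmic, so the $k^{o(1)}$ factors in Theorem 4 are too coarse. A direct argument avoids them.

**Proposition 2.** *Let $W$ consist of all intervals of $[1,n]$, with maximum error and $n\ge2$. Let $\mathcal F$ be a nonempty public set of at most $e^k$ data vectors, with $k\ge2$. There is an $\epsilon$-private mechanism, running in time polynomial in $n$ and $|\mathcal F|$, with error*

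$$O\Big(\min_{f\in\mathcal F}\|W(x-f)\|_\infty+\frac{\log n+\log^2k}{\epsilon}\Big).$$

The proof, in Appendix A.3, combines the private segmentation of Dwork, Naor, Reingold and Rothblum [7] with the halving argument of Roth and Roughgarden [8].

## 6. Related Work

Hardt and Talwar [3], Nikolov, Talwar and Zhang [9], and Błasiok et al. [10] study the optimal error of a workload in the worst case over databases. Asi and Duchi [11], Huang, Liang and Yi [12], Dick et al. [13], and Feldman et al. [14] give instance-dependent guarantees. Their benchmarks exclude constant mechanisms by requiring accuracy on other databases as well. Theorem 2 charges for program length instead, and so applies to structure that disappears under small changes to the data.

Beimel, Nissim and Stemmer [15] characterize the sample complexity of pure private learning by data-independent random lists of outputs. Our codes depend on the reader's copy, which lets them capture error at each database. A mechanism that competes with a countable family of mechanisms can also be obtained from the private selection of Liu and Talwar [16]. The new content of Theorem 2 is the formula for the resulting error, which mentions neither mechanisms nor randomness.

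Lemma 3 uses shared-randomness sampling and a derandomization in the style of Newman [17], together with the classical cover by $n+1$ shifted grids. Canonne, Su and Vadhan [18] related private summation to deterministic rounding, and Ghentiyala et al. [19] answer linear queries with logarithmically many random bits. Lemma 3 applies to every mechanism and preserves its error at every input. The code that it produces is an inverse sensitivity score [11].

For worst-case query release, Nikolov [20] obtained the square-root rate under pure privacy for root mean square error, and Fitzsimons [21] obtained it for maximum error. The latter is closest to Sec. 4. It uses a distance-penalized likelihood envelope whose mass is controlled by Maurey's argument, and we borrow that idea. Related envelopes appear in the extension theorem of Borgs et al. [22]. We use the envelope as a prior, separate the database that sets the prior from the one that sets the tilt, and iterate. Taking $\mathcal Z$ to be a Maurey net recovers the square-root rate up to a logarithmic factor. Theorem 3 also applies when the database is too large for $Wx$ to be released at the required accuracy.

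Under approximate privacy, the median mechanism [8] gives a square-root dependence on $k$ when a candidate approximates all the answers. Square-root savings are also known for particular selection problems, including top-$k$ [23] and spanning trees [24]. Those two results do not depend on the domain size, whereas ours does. We know of no earlier bound of this kind for arbitrary candidates and Lipschitz losses under pure privacy.

## 7. Conclusion & Future Work

A database permits low error exactly when some accurate answer is easy to describe from every corrupted copy, up to the losses stated in Theorem 2. Partition cost corresponds to one particular code. Sharpening converts an ordinary description into a much shorter robust one, and yields workload-aware selection for general linear workloads.

Several questions remain. We do not know whether the factor $\log k$ in Theorem 3 or the factors $k^{o(1)}$ in Theorem 4 are necessary. Algorithm 1 ranges over all databases, and an efficient implementation for structured candidates would be valuable. Our characterization also covers only pure privacy, and its analogue for approximate privacy is open.

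## Appendix A. Proofs

### A.1 Proof of Theorem 2(b)

We use the conditional coding theorem [5]. If a program $P$ approximates $\pi(z\mid y)\ge0$ from below and $\sum_z\pi(z\mid y)\le1$ for all $y$, then

$$K(z\mid y)\le-\ln\pi(z\mid y)+K(P)+O(1).$$

For each box $C$ in Lemma 3, search in parallel over all maps $Q_C:C\to\mathbb Q^m$. Accept the first one verified to satisfy (2) for all $y\in C$ and $r\le D$, and also

$$\Pr\big[err(x,M(x))>err(x,Q_C(x))-1\big]>1/3\quad\text{for all }x\in C.\tag{4}$$

These are finitely many strict inequalities. Each can be verified in finite time if it is true, in the case of (4) by enumerating the halting runs of $M$.

The map constructed in Lemma 3 satisfies them all. Indeed, its errors are at most the least median, so the probability in (4) is at least $1/2$. The search therefore halts. By (4), the map found has $err(x,Q_C(x))<err_M(x)+1$.

Join these maps as in Lemma 3. The resulting $Q$ is computable from $M$ and satisfies the same bound $\Gamma$. Enumerating databases approximates

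$$\pi(z\mid y)=\Gamma^{-1}e^{-\epsilon d(y,Q^{-1}(z))}$$

from below. The coding theorem gives, for all $x$ and $y$,

$$K(Q(x)\mid y)\le\epsilon\,d(x,y)+\ln\Gamma+K(M)+O(1).$$

Substitute $z=Q(x)$ into (1). ∎

### A.2 A lower bound for counting workloads

Let $k\ge8$ be a power of two, let $\epsilon\le1/16$, and put $t=\lfloor1/(16\epsilon)\rfloor$. Let $W$ be the $k\times k$ Hadamard matrix.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of $\{0,1\}^k$. A greedy choice therefore gives between $e^{k/8}$ and $2^k$ binary vectors $u$ with pairwise distances above $k/4$. Take the answers $W(tu)$ as candidates, with loss $err$. They are more than $t\sqrt k/2$ apart in root mean square norm, and hence also in maximum norm.

Each database $tu$ has at most $k/(16\epsilon)$ records, and $e^{k/8}>\frac32e^{k/16}$. By Lemma 1, every $\epsilon$-private selection returns a wrong candidate with probability above $1/3$ on one of these databases. Its regret is then $\Omega(\sqrt k/\epsilon)$. ∎

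### A.3 Proof of Proposition 2

We use two standard $\epsilon$-private tools. AboveThreshold [25] compares a sequence of sensitivity-1 queries with a threshold, adding Laplace noise of scale $O(1/\epsilon)$ to each query and to the threshold, and stops at the first crossing. The binary tree mechanism [26] releases all prefix sums of $r\ge2$ counts with maximum error $O(\log^2r/\epsilon)$, with probability at least $0.9$.

Write $x[a,j]$ for the sum of the counts in positions $a,\dots,j$. Let $\gamma=C_0\ln n/\epsilon$ for a large constant $C_0$. Each of the following four parts receives budget $\epsilon/4$.

1. Release $\tau=\min_f\|W(x-f)\|_\infty+\gamma+\mathrm{Laplace}(4/\epsilon)$. Set $\mathcal V=\mathcal F$ and $a=1$.
2. For $j=a,a+1,\dots,n$, let $g_j$ be a median of $f[a,j]$ over $f\in\mathcal V$, or zero if $\mathcal V$ is empty. Run AboveThreshold on $|x[a,j]-g_j|$ with threshold $\tau+4\gamma$.
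3. At a crossing, close the bucket $[a,j]$ and release $\hat s=x[a,j]+\mathrm{Laplace}(4/\epsilon)$. Delete from $\mathcal V$ every $f$ with $|f[a,j]-\hat s|>\tau+\gamma$. Return to part 2 with $a=j+1$.
4. When the scan ends, close any remaining bucket and run the binary tree mechanism on the bucket totals.

*Privacy.* The density of a transcript of parts 2 and 3 is a product over its buckets. One record affects only one factor, by at most $e^{\epsilon/2}$. Composing with parts 1 and 4 gives $\epsilon$-privacy.

*Accuracy.* With probability at least $0.9$, all $O(n)$ Laplace variables in parts 1 to 3 have magnitude at most $\gamma/2$. Then $\tau$ is at least the error of the best vector $f$ and exceeds it by at most $2\gamma$. That vector is never deleted.

At a crossing, $|x[a,j]-g_j|\ge\tau+3\gamma$, whereas every surviving $f$ has $|f[a,j]-x[a,j]|\le\tau+2\gamma$. All survivors lie strictly on one side of the median, so $|\mathcal V|$ at least halves. There are therefore at most $k/\ln2+1$ buckets.

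Answer a prefix that ends at a bucket boundary from the tree. For any other prefix $[1,j]$, add $g_j$ to the tree's estimate for the preceding buckets. No crossing occurred at $j$, so this adds error at most $\tau+5\gamma$. Every range is a difference of two prefixes, and the claimed bound holds with probability at least $0.8$. ∎
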